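# The exact minimax risk of two-stage sampled distribution regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distribution regression a real label is predicted from a probability measure, and each of the $l$ training measures is seen only through a bag of $N$ points. Szabó, Gretton, Póczos and Sriperumbudur bounded the excess risk of ridge regression on the mean embeddings of the bags, and later work reduced the bag size that their bound requires. Under the same assumptions, we prove a finite-sample bound for a spectral estimator built on split bags. In the well-specified case the bound is asymptotically exact. For the usual base kernels on Euclidean space, it determines the minimax excess risk up to a factor $1+o(1)$, jointly in $l$ and $N$. This holds for the set kernel and for the Gaussian, Cauchy and inverse multiquadric kernels on embeddings, with $N$ as small as any power of $l$. For the set kernel the same bound also gives the minimax rate at every level of label noise, up to a logarithm in one term. With exact labels, this rate is polynomially faster than with noisy ones.

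## 1 INTRODUCTION

We study regression from distributions that are observed through samples. Pairs $(x_i,y_i)_{i=1}^l$, each consisting of a probability measure and a real label, are drawn independently from a meta distribution. The learner receives $y_i$ and a bag of $N$ independent points from $x_i$. The label may be a noisy measurement, such as a health indicator, or an exactly computed functional of $x_i$.

Szabó et al. [1] gave the first excess risk bound for mean embedding based ridge regression (MERR) in this setting. They evaluated it on the class $\mathcal P(b,c)$ of Caponnetto and De Vito [2], in which $b>1$ measures spectral decay and $c\in[1,2]$ measures smoothness. We have two aims.

1. **To find the value of the optimal risk, including its constant.** For label noise of variance $\sigma^2>0$, we show that this value is asymptotically
$$
r^*(l,N)=\min_{\lambda>0}\left\{R\lambda^c+\frac{\sigma^2}{l}\left[P_1\Big(\frac{\beta}{\lambda}\Big)^{1/b}+P_2\frac{L^2B_k}{N\lambda}\right]\right\},\tag{1}
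$$
where $R,\beta,L,B_k$ are the constants of [1], recalled below, and
$$
P_1=\frac{(bc)^2}{(bc+1)(bc+2)},\qquad P_2=\frac{c^2}{(c+1)^{2+2/c}}.
$$

2. **To cover small and vanishing label noise.** For the set kernel and $\sigma=0$, the minimax rate is
$$
(lN)^{-\frac{bc}{bc+1}}+(lN^2)^{-\frac{c}{c+1}}+l^{-c},
$$
up to a logarithmic factor in the last term.

In short, our question is:

> **How small, exactly, can the excess risk be made with $l$ bags of size $N$?**

**Review of guarantees for learning on distributions:** Póczos et al. [3] proved consistency of a method based on density estimation. For MERR, the journal version [4] of [1] attains the one-stage rate $l^{-bc/(bc+1)}$ with $N=l^{b(c+1)/(bc+1)}\log l$ when the feature map is Lipschitz. Fang et al. [5] removed the logarithm, and Mücke [6] treated stochastic gradient descent. The closest result is that of Bachoc et al. [7], who use the near-unbiasedness of the embeddings for the Gaussian kernel. For $b=2$ and $c=3/2$ they lower the sufficient bag size from $l^{5/4}$ to $l^{7/8}$. Kim and Kim [8] consider a semi-supervised variant. These results identify orders of magnitude, and we know of no matching lower bound involving $N$ for this model.

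Several of our tools come from other problems. Using replicates to correct a covariance is classical in measurement error models [9], and Cesa-Bianchi et al. [10] used independent noisy copies with kernels. Yan and Yao [11] use an unbiased operator estimate to obtain minimax rates, with a phase transition, for discretely observed functional linear regression. Our bias reduction is the generalized jackknife, analysed as in Koltchinskii [12]. The spectral filter is Pinsker's [13]. Meister [14] obtained sharp constants for functional linear regression with exactly observed inputs. Proving such constants through the van Trees inequality follows [15, 16]. Low-noise acceleration in one-stage kernel regression is studied in [17].

Our **contribution** is a bound that holds under the assumptions of [1] and has leading constant one in the well-specified case, together with two lower bounds. The first lower bound identifies the least favourable way to distribute the within-bag noise over the spectrum, which produces $P_2$. The second applies even when the labels contain no noise. In the example $b=2$, $c=3/2$, any $N\gg l^{1/4}$ gives the one-stage risk together with its optimal constant, and (1) gives the exact cost of smaller bags.

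## 2 THE DISTRIBUTION REGRESSION PROBLEM

**Notation:** Let $k$ be a kernel on a space $\mathcal X$, with reproducing kernel Hilbert space (RKHS) $H$. A Borel probability measure $x$ has mean embedding $\mu_x=\int k(\cdot,u)\,dx(u)$, and $X\subseteq H$ is the set of all such embeddings. Let $K$ be a kernel on $X$, with RKHS $\mathcal H$ and feature map $\Psi(\mu)=K(\cdot,\mu)$. Put
$$
T=\mathbb E[\Psi(\mu_x)\otimes\Psi(\mu_x)],\qquad \mathcal N(\lambda)=\operatorname{Tr}[(T+\lambda)^{-1}T],
$$
and let $t_1\ge t_2\ge\dots$ be the eigenvalues of $T$.

**Distribution regression:** The risk of $f$ is $\mathcal E[f]=\mathbb E(f(\mu_x)-y)^2$, and $f_{\mathcal H}$ minimizes it over $\mathcal H$. Given $x_i$, the $i$-th bag is independent of $y_i$. As in [1], we measure an estimator by its excess risk $\mathcal E[\hat f]-\mathcal E[f_{\mathcal H}]$.

Fix an order $J\ge1$ with $N\ge 2J!$, and let $N'=J!\lfloor N/(2J!)\rfloor$. Given $N'$ points and $j\le J$, cut the points into $j$ equal groups, with empirical embeddings $\hat\mu_{j,1},\dots,\hat\mu_{j,j}$. Define
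$$
\Phi=\sum_{j=1}^J(-1)^{j-1}\binom Jj\,\frac1j\sum_{i=1}^j\Psi(\hat\mu_{j,i}).
$$
Let $\Phi_i'$ and $\Phi_i''$ be this statistic computed on two disjoint parts of bag $i$, each of size $N'$. Set $\bar\Phi_i=(\Phi_i'+\Phi_i'')/2$ and
$$
\hat T=\frac1{2l}\sum_{i=1}^l(\Phi_i'\otimes\Phi_i''+\Phi_i''\otimes\Phi_i'),\qquad \hat g=\frac1l\sum_{i=1}^l y_i\bar\Phi_i .
$$
For $\lambda>0$, let $\hat S=\max(\hat T,\lambda)$ in the sense of functional calculus. The estimator is
$$
\boxed{\ \hat f=\hat S^{-1}\phi(\hat T)\,\hat g,\qquad \phi(t)=1-\Big(\frac{\lambda}{\max(t,\lambda)}\Big)^{c/2}.\ }\tag{2}
$$

**Remarks:**

1. The estimator lies in the span of $2l$ features, so it can be computed from their $2l\times2l$ Gram matrix.
2. For $J=1$, the feature $\Phi$ is the plug-in feature of MERR computed on half a bag.
3. The two halves are conditionally independent, so the within-bag covariance does not enter $\mathbb E\hat T$.

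## 3 ASSUMPTIONS

We keep the assumptions of [1]:

- $\mathcal X$ is a separable topological space, $k$ is continuous, $k(u,u)\le B_k$, and $X$ is Borel in $H$.
- $K(\mu,\mu)\le B_K$, and $\|\Psi(\mu)-\Psi(\mu')\|\le L\|\mu-\mu'\|^h$ for some $h\in(0,1]$.
- $|y|\le C$ almost surely, and $f_{\mathcal H}$ exists.

We describe a problem by $F=\|f_{\mathcal H}\|$ and by numbers $c\in[1,2]$, $R$, $\sigma$, $D$ such that
$$
f_{\mathcal H}=T^{\frac{c-1}2}g\ \text{ with }\|g\|^2\le R,\qquad \mathbb E[(y-f_{\mathcal H}(\mu_x))^2\mid x]\le\sigma^2,\tag{3}
$$
and $D=\mathbb E\big|\mathbb E[y\mid x]-f_{\mathcal H}(\mu_x)\big|$.

**Discussion of the assumptions:**

1. Condition (3) is no restriction, since it always holds with $c=1$, $R=F^2$ and $\sigma=C+F\sqrt{B_K}$. The model is *well specified* when $D=0$.
2. The *linear* kernel $K(\mu,\mu')=\langle\mu,\mu'\rangle$ gives the set kernel. It has $L=h=1$ and $B_K=B_k$.
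3. We call $K$ *radial* if $K(\mu,\mu')=\int e^{-s\|\mu-\mu'\|^2/2}d\nu(s)$ for a finite nonzero measure $\nu$ on $(0,\infty)$. We call it *smooth radial* if, in addition, all moments of $\nu$ are finite. In that case we take $h=1$ and $L^2=\int s\,d\nu$. All five nonlinear examples of [1] are radial, and Table 1 lists three smooth ones.

*Table 1: Smooth radial kernels, with $r=\|\mu-\mu'\|$.*

| | Gaussian | Cauchy | Inverse multiquadric |
|---|---|---|---|
| $K$ | $e^{-r^2/(2\theta^2)}$ | $(1+r^2/\theta^2)^{-1}$ | $(r^2+\theta^2)^{-1/2}$ |
| $L^2$ | $\theta^{-2}$ | $2\theta^{-2}$ | $\theta^{-3}$ |

The second sampling stage enters our bound through three numbers. The first is $B=(2^J-1)^2B_K$, which bounds $\|\Phi\|^2$. The others are any $\epsilon$ and $w$ such that, for every $x$,
$$
\|\mathbb E[\Phi\mid x]-\Psi(\mu_x)\|\le\epsilon,\qquad \mathbb E[\|\Phi-\Psi(\mu_x)\|^2\mid x]\le w.
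$$

**Lemma 1.**
(i) For $J=1$ one may take $\epsilon^2=w=L^2(B_k/N')^h$. If $K$ is linear, one may take $\epsilon=0$.
(ii) For smooth radial $K$ and fixed $J$, one may take $\epsilon=O(N^{-J})$ and $w=(2+O(N^{-1/2}))L^2B_k/N$.

The lower bounds, and only they, use one more condition:

**(S)** For every $n$, the matrix $B_kI_n$ is a limit of Gram matrices $[k(u_i,u_j)]_{i,j\le n}$.

This holds for every translation invariant kernel on $\mathbb R^p$ that equals $B_k$ on the diagonal and vanishes at infinity. Examples are the Gaussian, Laplace and Matérn kernels.

## 4 ERROR BOUNDS, EXACT MINIMAX RISK, CONVERGENCE RATE

We first state the finite-sample bound, then specialize it to a prior class, and then show that it cannot be improved there. An outline of the proof follows. Complete proofs are in the supplementary material.

**Main theorem (bound on the excess risk).** Let $\lambda>0$, $\eta\in(0,1)$ and $d=\mathcal N(\lambda)+w/\lambda$. Suppose that
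$$
\delta:=\frac{3}{\sqrt\lambda}\left(\sqrt{\frac{(B+2wd)\log(8(1+d)/\eta)}{l}}+\epsilon\right)\le\frac12 ,
$$
and put $\kappa=(1+\delta)/(1-\delta)$ and $M=C+F\sqrt B$.

(a) With probability at least $1-2\eta$,
$$
\mathcal E[\hat f]-\mathcal E[f_{\mathcal H}]\le480\left\{R\lambda^c+\frac{(\sigma^2+F^2w)\,d\log\frac2\eta}{l}+\frac{BM^2\log^2\frac2\eta}{l^2\lambda}+\epsilon^2\Big(F^2+\frac{D^2}\lambda\Big)\right\}.
$$

(b) Suppose $D=0$, and let $\hat f_C$ be $\hat f$ clipped to $[-C,C]$. Then
$$
\begin{aligned}
\mathbb E\,\mathcal E[\hat f_C]-\mathcal E[f_{\mathcal H}]\le{}&\kappa\left(\sqrt{\kappa R\lambda^c}+F\sqrt{8(wd/l+\epsilon^2)}\right)^2\\
&+\frac{\kappa\sigma^2}{l}\left(\sum_n\phi(\kappa t_n)^2+\frac{P_2w}{2\lambda}\right)+4C^2\eta .
\end{aligned}
$$

The bound of [1] contains a second-stage term of order $\log^h(l)/(N^h\lambda^3)$. Already for $J=1$, part (a) replaces it by $N^{-h}(F^2+D^2/\lambda)$; when $D>0$ this is, up to a logarithm, the order obtained in [4]. The term in $\epsilon^2$ vanishes for the set kernel, and it decays like any prescribed power of $N$ for smooth radial kernels. The side conditions are also weaker in order. For $J=1$ and $\lambda\le\|T\|$ it suffices that $l\lambda\gtrsim\log((2+\mathcal N(\lambda))/\eta)$ and $N^h\gtrsim\lambda^{-1}$, whereas [1] needs $l\lambda\gtrsim\mathcal N(\lambda)\log^2(6/\eta)$ and $N^h\gtrsim\lambda^{-2}\log^h l$.

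**Definition of the $\mathcal P_\sigma(b,c)$ class:** Fix $C,R,\beta>0$, $b>1$, $c\in[1,2]$ and $\sigma\in[0,C]$. The class consists of the meta distributions with $|y|\le C$ and $D=0$ that satisfy (3) and $t_n\le\beta n^{-b}$ for all $n$. Unlike [1, 2], we impose no lower bound on the eigenvalues. Write
$$
\mathfrak R_\sigma(\tilde f)=\sup_{\mathcal P_\sigma(b,c)}\big(\mathbb E\,\mathcal E[\tilde f]-\mathcal E[f_{\mathcal H}]\big),\qquad \mathfrak R^*_\sigma(l,N)=\inf_{\tilde f}\mathfrak R_\sigma(\tilde f).
$$
The infimum runs over all estimators based on the labelled bags, whether or not they take values in $\mathcal H$.

**Consequence 1 (excess risk in $\mathcal P_\sigma(b,c)$).** Fix $\sigma>0$ and let $l\to\infty$. Assume one of the following:

1. $K$ is linear, $J=1$ and $N\to\infty$. If $c=1$, assume also $N/\log l\to\infty$.
2. $K$ is smooth radial, $N\ge l^a$ for some $a>0$, and $J\ge1/a$ is fixed.
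3. $K$ is any kernel allowed in Section 3, $J=1$ and $N^h/l^{bc/(bc+1)}\to\infty$.

If $\lambda$ is the minimizer in (1), then $\mathfrak R_\sigma(\hat f_C)\le(1+o(1))\,r^*(l,N)$.

**Consequence 2 (convergence rate at every noise level).** Let $K$ be linear, $J=1$, $c>1$ and $l,N\ge2$. Put $\tau^2=\sigma^2+1/N$. For a suitable $\lambda$,
$$
\mathfrak R_\sigma(\hat f_C)\lesssim\Big(\frac{\tau^2}{l}\Big)^{\frac{bc}{bc+1}}+\Big(\frac{\tau^2}{lN}\Big)^{\frac c{c+1}}+\Big(\frac{\log l}{l}\Big)^c,
$$
with a constant that does not depend on $l$, $N$ or $\sigma\in[0,C]$.

**Converse theorem (exact minimax risk).** Assume (S) and $\beta\ge B_K$.

(a) Let $K$ be linear or radial. In each case of Consequence 1,
$$
\boxed{\ \mathfrak R^*_\sigma(l,N)=(1+o(1))\,r^*(l,N).\ }
$$

(b) Let $K$ be linear. Uniformly in $l,N\ge1$ and $\sigma\in[0,C]$,
$$
\mathfrak R^*_\sigma(l,N)\gtrsim\Big(\frac{\tau^2}{l}\Big)^{\frac{bc}{bc+1}}+\Big(\frac{\tau^2}{lN}\Big)^{\frac c{c+1}}+l^{-c}.
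$$

*Table 2: The two limiting regimes of (1), with $N_*=l^{(b-1)/(bc+1)}$.*

| Bag size | Minimax excess risk, up to a factor $1+o(1)$ |
|---|---|
| $N/N_*\to\infty$ | $\big((bc+1)R\beta^c\big)^{\frac1{bc+1}}\left(\dfrac{bc\,\sigma^2}{(bc+2)\,l}\right)^{\frac{bc}{bc+1}}$ |
| $N/N_*\to0$ | $\dfrac{R^{1/(c+1)}}{c+1}\left(\dfrac{c\,\sigma^2L^2B_k}{lN}\right)^{\frac c{c+1}}$ |

**Note:**

1. The first row is Pinsker's value. The second row is specific to two-stage sampling. It depends on the sample sizes only through $lN$, on the kernels only through $L^2B_k$, and not at all on $b$ or $\beta$. Formula (1) also covers the transition $N\asymp N_*$.
2. Suppose the total number of points $t=lN$ is fixed. For $c=2$ and large $b$, the rate in [1] is about $t^{-2/7}$. For the set kernel, the optimal rate with noisy labels is $t^{-c/(c+1)}$, which is $t^{-2/3}$ at $c=2$. With exact labels and $c>1$, the choice $N\asymp t^{c/(c+2)}$ gives the optimal rate $t^{-\min\{bc/(bc+1),\,2c/(c+2)\}}$, up to logarithms. This approaches $t^{-1}$ for $c=2$ and large $b$.

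**Proof of main theorem (outline):** Let $T_\lambda=T+\lambda$. Define
$$
e_i=y_i-f_{\mathcal H}(\mu_{x_i}),\qquad \chi_i'=\langle f_{\mathcal H},\Phi_i'-\Psi(\mu_{x_i})\rangle,
$$
and define $\chi_i''$ in the same way from $\Phi_i''$. Then $\hat g-\hat Tf_{\mathcal H}=\xi_1-\xi_2$, where
$$
\xi_1=\frac1l\sum_ie_i\bar\Phi_i,\qquad \xi_2=\frac1{2l}\sum_i(\chi_i''\Phi_i'+\chi_i'\Phi_i'').
$$

- **Decomposition of the error:** We have $\hat S^{-1}\phi(\hat T)\hat T=\phi(\hat T)=I-\lambda^{c/2}\hat S^{-c/2}$. Hence
$$
\hat S^{1/2}(\hat f-f_{\mathcal H})=f_1-f_2-f_0,\tag{4}
$$
where $f_0=\lambda^{c/2}\hat S^{(1-c)/2}f_{\mathcal H}$ and $f_j=\hat S^{-1/2}\phi(\hat T)\xi_j$ for $j=1,2$.
- **Comparison of the operators:** The event
$$
\Omega=\{-\delta T_\lambda\preceq\hat T-T\preceq\delta T_\lambda\}
$$
has probability at least $1-\eta$. On this event $T\preceq\kappa\hat S$, so passing from (4) to the excess risk costs only a factor $\kappa$.
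- **The label noise:** When $D=0$, the term $f_1$ is conditionally centred. Its variance splits into a sum over the spectrum of $\hat T$ and a within-bag part. These give the two variance terms in (1).

## 5 CONCLUSION

We sharpened the excess risk bound of [1] by changing the estimator. In the well-specified case the new bound gives the asymptotically exact minimax risk for linear and smooth radial kernels. For the set kernel it also describes how label noise and bag size interact.

Several questions remain open. As in [1], the tuning uses the class parameters. We have not found the exact constant for bounded $N$, for $D>0$, or for non-smooth kernels with small bags. The upper and lower bounds at small noise differ by a factor $(\log l)^c$ in their last term.

## References

[1] Z. Szabó, A. Gretton, B. Póczos, B. Sriperumbudur. Two-stage sampled learning theory on distributions. *AISTATS*, 2015. arXiv:1402.1754.

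[2] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.

[3] B. Póczos, A. Rinaldo, A. Singh, L. Wasserman. Distribution-free distribution regression. *AISTATS*, 2013.

[4] Z. Szabó, B. Sriperumbudur, B. Póczos, A. Gretton. Learning theory for distribution regression. *JMLR* 17, 2016.

[5] Z. Fang, Z.-C. Guo, D.-X. Zhou. Optimal learning rates for distribution regression. *J. Complexity* 56, 2020.

[6] N. Mücke. Stochastic gradient descent meets distribution regression. arXiv:2010.12842.

[7] F. Bachoc, L. Béthune, A. González-Sanz, J.-M. Loubes. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.

[8] K. Kim, J. Kim. Semi-supervised learning with noisy proxy covariates: generalization bounds and distribution regression. arXiv:2606.00512.

[9] W. Fuller. *Measurement Error Models*. Wiley, 1987.

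[10] N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir. Online learning of noisy data. *IEEE Trans. Inf. Theory* 57, 2011.

[11] S. Yan, F. Yao. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

[12] V. Koltchinskii. Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280.

[13] M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 1980.

[14] A. Meister. Asymptotic equivalence of functional linear regression and a white noise inverse problem. *Ann. Statist.* 39, 2011.

[15] E. Belitser, B. Levit. On minimax filtering over ellipsoids. *Math. Methods Statist.* 4, 1995.

[16] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[17] K.-S. Jun, A. Cutkosky, F. Orabona. Kernel truncated randomized ridge regression: optimal rates and low noise acceleration. *NeurIPS*, 2019.

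[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[19] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

## A SUPPLEMENTARY MATERIAL

### A.1 Proof of Lemma 1

Let $\zeta_q$ be the empirical embedding of $q$ points from $x$, minus $\mu_x$. Then $\mathbb E\|\zeta_q\|^2\le B_k/q$. Part (i) follows from Hölder continuity and Jensen's inequality, and from unbiasedness when $K$ is linear. By McDiarmid's inequality, we also have $\mathbb E\|\zeta_q\|^p=O(q^{-p/2})$ for every $p$, uniformly in $x$.

For (ii), let $W$ be an isonormal Gaussian process on $H$. Regard $L^2(\nu\otimes\mathbb P;\mathbb C)$ as a real Hilbert space. Its elements $e^{\mathrm i\sqrt sW(\mu)}$ have inner products $K(\mu,\mu')$, so we may identify them with $\Psi(\mu)$ when computing norms. Taylor's formula for $e^{\mathrm iz}$ and the finiteness of the moments of $\nu$ give
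$$
\Psi(\mu+\zeta)=\sum_{r<p}A_r[\zeta,\dots,\zeta]+O(\|\zeta\|^p),\tag{5}
$$
where
$$
A_r[z_1,\dots,z_r]=e^{\mathrm i\sqrt sW(\mu)}\frac{(\mathrm i\sqrt s)^r}{r!}\prod_{j\le r}W(z_j).
$$
The remainder and the norms of the multilinear maps $A_r$ are bounded uniformly in $\mu$. Moreover $\|A_1[z]\|=L\|z\|$.

For $r\ge1$, expand $\mathbb EA_r[\zeta_q,\dots,\zeta_q]$ over $r$-tuples of sample indices, and group the tuples by the partition of $\{1,\dots,r\}$ that they induce. Partitions containing a singleton contribute zero. A partition into $i\le r/2$ classes contributes $q^{-r}q(q-1)\cdots(q-i+1)$ times a bounded vector that does not depend on $q$. The expectation is therefore a polynomial in $1/q$ without constant term. Taking $p=2J$ in (5) gives
$$
\mathbb E\Psi(\mu_x+\zeta_q)=\Psi(\mu_x)+\sum_{i=1}^{J-1}c_i(x)q^{-i}+O(q^{-J}).
$$
Now put $q=N'/j$. The sum $\sum_{j=1}^J(-1)^{j-1}\binom Jj j^i$ equals $1$ for $i=0$ and $0$ for $1\le i<J$. Hence $\epsilon=O(N^{-J})$.

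Finally take $p=2$ in (5). For each $j$, the group means average to the mean of all $N'$ points. Thus $\Phi-\Psi(\mu_x)$ equals $A_1[\zeta_{N'}]$ plus a remainder of root mean square $O(1/N)$. We may therefore take $\sqrt w=L\sqrt{B_k/N'}+O(1/N)$, where $N'=N/2+O(1)$. ∎

### A.2 Proof that $\mathbb P(\Omega)\ge1-\eta$

We use two Bernstein inequalities. Let $X_1,\dots,X_l$ be i.i.d. and centred, with $\|X_i\|\le U$. With probability at least $1-\eta$,
$$
\Big\|\frac1l\sum_iX_i\Big\|\le s\sqrt{\frac{2\ell}l}+\frac{2U\ell}{3l}\tag{6}
$$
in each of the following cases.

- **Vectors** [18, Theorem 3.4]. The $X_i$ lie in a separable Hilbert space, $\mathbb E\|X_i\|^2\le s^2$, and $\ell=\log(2/\eta)$.
- **Operators** [19, Theorem 7.7.1]. The $X_i$ are self-adjoint Hilbert–Schmidt operators, $\|\mathbb EX_i^2\|\le s^2$, $\operatorname{Tr}\mathbb EX_i^2\le ds^2$, and $\ell=\log(8(1+d)/\eta)$. The norm is the operator norm.

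To obtain the second form, raise the top eigenvalue of the variance bound to $s^2$, so that its intrinsic dimension is at most $1+d$, and apply the cited theorem to $\pm X_i$. Increasing finite-dimensional compressions extend it from matrices to operators.

For a generic labelled bag, put
$$
v'=T_\lambda^{-1/2}\Phi',\qquad v''=T_\lambda^{-1/2}\Phi'',\qquad v_0=T_\lambda^{-1/2}\Psi(\mu_x),\qquad \bar v=\mathbb E[v'\mid x].
$$
Given $x$, the variables $v'$, $v''$ and $y$ are independent. For every unit vector $u$,
$$
\begin{gathered}
\|v'\|^2\le B/\lambda,\qquad \mathbb E[\|v'-v_0\|^2\mid x]\le w/\lambda,\qquad \|\bar v-v_0\|\le\epsilon/\sqrt\lambda\le1/6,\\
\mathbb E\langle v_0,u\rangle^2\le1,\qquad \mathbb E\|v'\|^2\le2\mathcal N(\lambda)+2w/\lambda=2d.
\end{gathered}\tag{7}
$$
The operator $T_\lambda^{-1/2}\hat TT_\lambda^{-1/2}$ is an average of $l$ copies of $Z=(v'\otimes v''+v''\otimes v')/2$, and $\|Z\|\le B/\lambda$. By convexity, conditional independence and (7),
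$$
\mathbb E\|Zu\|^2\le\mathbb E\big[\|v''\|^2\langle v',u\rangle^2\big]\le\mathbb E\Big[\|v''\|^2\Big(2\langle v_0,u\rangle^2+\frac{2w}\lambda\Big)\Big]\le\frac{2(B+2wd)}\lambda=:s^2.
$$
Also $\operatorname{Tr}\mathbb EZ^2\le\mathbb E\|v'\|^2\|v''\|^2\le2Bd/\lambda\le ds^2$.

Apply (6) to $Z-\mathbb EZ$ with $U=2B/\lambda$. Writing $q^2=(B+2wd)\ell/(l\lambda)\le1/36$, the deviation is at most $2q+4q^2/3\le3q$. Finally, $\mathbb EZ=\mathbb E[\bar v\otimes\bar v]$, and by (7),
$$
\|\mathbb EZ-\mathbb E[v_0\otimes v_0]\|\le2\epsilon/\sqrt\lambda+\epsilon^2/\lambda\le3\epsilon/\sqrt\lambda .
$$
The two bounds add up to $\delta$. ∎

### A.3 Final Step of the Proof of the Main Theorem

Optimality of $f_{\mathcal H}$ gives $\mathbb E[e\,\Psi(\mu_x)]=0$. Hence $\mathcal E[f]-\mathcal E[f_{\mathcal H}]=\|T^{1/2}(f-f_{\mathcal H})\|^2$ for all $f\in\mathcal H$.

On $\Omega$ we have $(1-\delta)T\preceq\hat T+\delta\lambda\preceq(1+\delta)\hat S$. Therefore $T\preceq\kappa\hat S$ and, since $\kappa\le3$, also $T_\lambda\preceq4\hat S$. Because $0\le c-1\le1$, the Löwner–Heinz inequality gives $T^{c-1}\preceq\kappa\hat S^{c-1}$. By (4), on $\Omega$,
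$$
\mathcal E[\hat f]-\mathcal E[f_{\mathcal H}]\le\kappa\|f_1-f_2-f_0\|^2,\qquad \|f_0\|^2\le\kappa R\lambda^c,\tag{8}
$$
and for every $\xi\in\mathcal H$,
$$
\|\hat S^{-1/2}\phi(\hat T)\xi\|\le2\|T_\lambda^{-1/2}\xi\|.\tag{9}
$$

We next bound the means of $\xi_1$ and $\xi_2$. Since $\mathbb E[ev_0]=0$,
$$
\|T_\lambda^{-1/2}\mathbb E\xi_1\|=\big\|\mathbb E\big[\mathbb E[e\mid x](\bar v-v_0)\big]\big\|\le D\epsilon/\sqrt\lambda.
$$
We have $|\mathbb E[\chi''\mid x]|\le F\epsilon$, and $\mathbb E\langle\bar v,u\rangle^2\le(7/6)^2\le2$ for unit $u$. Hence
$$
\|T_\lambda^{-1/2}\mathbb E\xi_2\|\le\sqrt2F\epsilon.
$$

**Part (a).** The vector $T_\lambda^{-1/2}(\xi_1-\xi_2)$ is an average of $l$ copies of
$$
\tfrac12\big[(e-\chi'')v'+(e-\chi')v''\big].
$$
Since $e-\chi''=y-\langle f_{\mathcal H},\Phi''\rangle$, each copy has norm at most $M\sqrt{B/\lambda}$. Since $\mathbb E[\chi''^2\mid x]\le F^2w$, its second moment is at most $4(\sigma^2+F^2w)d$. By (6), with probability at least $1-\eta$,
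$$
\|T_\lambda^{-1/2}(\xi_1-\xi_2)\|\le\sqrt{\frac{8(\sigma^2+F^2w)d\log\frac2\eta}{l}}+\frac{4M\sqrt B\log\frac2\eta}{3l\sqrt\lambda}+\frac{D\epsilon}{\sqrt\lambda}+\sqrt2F\epsilon.
$$
Insert this into (8) and (9), and bound the square of the resulting five-term sum by five times the sum of squares. The largest coefficient is $3\cdot5\cdot4\cdot8=480$.

**Part (b).** When $D=0$, the excess risk of any function is its squared $L^2$ distance from $f_{\mathcal H}$, and $|f_{\mathcal H}(\mu_x)|\le C$ almost surely. Thus clipping does not increase the risk, and the complement of $\Omega$ contributes at most $4C^2\eta$.

Condition on all the $x_i$ and all the bags. This fixes $\Omega$, $f_0$ and $f_2$, while the $e_i$ remain independent and centred, with variances at most $\sigma^2$. The cross term between $f_1$ and $f_0+f_2$ therefore has conditional mean zero.

Put $\psi(t)=\phi(t)^2/\max(t,\lambda)$ and $\Gamma_i=(\Phi_i'-\Phi_i'')/2$. The identity
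$$
\frac1l\sum_i\bar\Phi_i\otimes\bar\Phi_i=\hat T+\frac1l\sum_i\Gamma_i\otimes\Gamma_i
$$
shows that the conditional expectation of $\|f_1\|^2$ is at most
$$
\frac{\sigma^2}{l^2}\sum_i\langle\bar\Phi_i,\psi(\hat T)\bar\Phi_i\rangle\le\frac{\sigma^2}l\Big(\sum_n\phi(\hat t_n)^2+\frac{\sup\psi}{l}\sum_i\|\Gamma_i\|^2\Big).
$$
Here $\hat t_1\ge\hat t_2\ge\dots$ are the positive eigenvalues of $\hat T$.

On $\Omega$, the min–max principle gives $\hat t_n\le(1+\delta)t_n+\delta\lambda$. Consequently $\hat t_n>\lambda$ implies $\hat t_n\le\kappa t_n$, so $\phi(\hat t_n)\le\phi(\kappa t_n)$ for all $n$. Differentiation shows that $\sup\psi=P_2/\lambda$, attained at $t=(c+1)^{2/c}\lambda$. Also $\mathbb E\|\Gamma_i\|^2\le w/2$.

Finally,
$$
\mathbb E\|T_\lambda^{-1/2}\xi_2\|^2\le\frac{\mathbb E[\chi''^2\|v'\|^2]}l+2F^2\epsilon^2\le2F^2\Big(\frac{wd}l+\epsilon^2\Big).
$$
Together with (8), (9) and Minkowski's inequality, this gives
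$$
\mathbb E\big[1_\Omega\|f_0+f_2\|^2\big]\le\Big(\sqrt{\kappa R\lambda^c}+F\sqrt{8(wd/l+\epsilon^2)}\Big)^2.
$$
Adding the contributions proves (b). ∎

### A.4 Proof of Consequences 1 and 2

Throughout the class, $F^2\le R\beta^{c-1}$ and $\mathcal N(\lambda)\le\frac b{b-1}(\beta/\lambda)^{1/b}$. Direct integration gives
$$
\int_0^1(1-u^{bc/2})^2du=P_1,\qquad\int_0^1u^{bc/2}(1-u^{bc/2})\,du=\frac{P_1}{bc}.\tag{10}
$$
Comparing a decreasing sum with its integral, we get $\sum_n\phi(\kappa t_n)^2\le P_1(\kappa\beta/\lambda)^{1/b}$. We apply part (b) of the main theorem with $\eta=l^{-2}$.

**Consequence 1.** At the minimizer in (1), write
$$
V_1=\frac{\sigma^2P_1(\beta/\lambda)^{1/b}}l,\qquad V_2=\frac{\sigma^2P_2L^2B_k}{lN\lambda}.
$$
The first-order condition and the minimum value are
$$
R\lambda^c=\frac{V_1}{bc}+\frac{V_2}c,\qquad r^*=R\lambda^c+V_1+V_2.\tag{11}
$$
It follows that $r^*\asymp\lambda^c$ and $\lambda\asymp l^{-b/(bc+1)}+(lN)^{-1/(c+1)}$. In particular, $l^{-b/(b+1)}\lesssim\lambda\lesssim l^{-1/3}$ and $l\lambda^c\to\infty$.

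By Lemma 1, in all three cases $w\to0$, $\epsilon^2=o(\lambda^c)$ and $d\lesssim l\lambda^c$. Hence, uniformly over the class,
$$
\delta^2\lesssim\frac{\log l}{l\lambda}+w\lambda^{c-1}\log l+\frac{\epsilon^2}\lambda\to0,\qquad \frac{wd}l+\epsilon^2=o(\lambda^c).
$$
The term $\sigma^2P_2w/(2l\lambda)$ equals $(1+o(1))V_2$ in cases 1 and 2, and it is $o(1/l)$ in case 3. The bound is therefore at most $(1+o(1))(R\lambda^c+V_1+V_2)$.

**Consequence 2.** Here $\epsilon=0$ and $w\le3B_k/N$. For $A\ge1$, take
$$
\lambda=A\Big[(\tau^2/l)^{\frac b{bc+1}}+(\tau^2/(lN))^{\frac1{c+1}}+\frac{\log l}l\Big].
$$
Then $d\lesssim l$, $\tau^2d/l\lesssim\lambda^c$ and $\delta^2\lesssim1/A+\lambda^{c-1}\log l$, with constants independent of $A$. Since $c>1$ and $\lambda\lesssim Al^{-1/3}$, we can fix $A$ so that $\delta\le1/2$ for all large $l$, uniformly in $N$ and $\sigma$. The main theorem then gives risk $O(\lambda^c)$. For the remaining values of $l$, use the trivial bound $4C^2$. ∎

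### A.5 Reduction of the Lower Bounds to a Finite Alphabet

Let $\mathcal A$ be a finite alphabet, equipped with the kernel $k_0(u,u')=B_k1\{u=u'\}$. A *finite design* is a finitely supported law $\pi$ for a probability measure $x$ on $\mathcal A$.

Let $\tilde T$ be the integral operator with kernel $K(\mu_x,\mu_{x'})$ on $L^2(\pi)$. Its nonzero eigenvalues are those of $T$. A function $f$ on the support of $\pi$ is the restriction of some $T^{(c-1)/2}g$ exactly when it lies in the range of $\tilde T$. By the singular value decomposition of the restriction map, the smallest possible $\|g\|$ is then $\|\tilde T^{-c/2}f\|_{L^2(\pi)}$.

**Lemma 2.** Assume (S) and $\beta\ge B_K$, and let $K$ be linear or radial. Consider a family of laws of $(x,y)$ that involves finitely many finite designs and satisfies $|y|\le C$ and $\operatorname{Var}(y\mid x)\le\sigma^2$. Suppose that, under $k_0$,

- $t_n<\beta n^{-b}$ for all $n\ge2$, and
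- $\mathbb E[y\mid x]$ satisfies the source condition in (3) with a common constant $R'<R$.

Then the minimax squared $L^2$ error for estimating $\mathbb E[y\mid x]$ in this family is at most $\mathfrak R^*_\sigma(l,N)$.

*Proof.* By (S), identify $\mathcal A$ with points of $\mathcal X$ whose Gram matrix is arbitrarily close to $B_kI$. This changes neither the statistical experiment nor the loss.

As long as the Gram matrix is invertible, the range of $\tilde T$ does not depend on it. For linear $K$, the range consists of the linear functions of $x$. For radial $K$, it consists of all functions, because Gaussian kernels are strictly positive definite. The eigenvalues, and the operator $\tilde T^{-c/2}$ on this finite-dimensional range, are therefore continuous in the Gram matrix. The strict inequalities persist, and $t_1\le B_K\le\beta$ holds in any case. So the transported family lies in $\mathcal P_\sigma(b,c)$. ∎

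### A.6 Proof of Part (a) of the Converse Theorem

By Consequence 1, only the lower bound is needed. Passing to subsequences, we may assume one of two situations.

- *Large bags:* $N/N_*\to\infty$. This includes case 3. Here $r^*(l,N)\sim r^*(l,\infty)$, so we let $\lambda$ be the minimizer for $N=\infty$ and use (11) with $V_2=0$.
- *Small bags:* $N=O(N_*)$. Here $K$ is linear or smooth radial, and we let $\lambda$ be the minimizer in (1). Then $N\lambda\lesssim Nl^{-b/(bc+1)}+(N^c/l)^{1/(c+1)}\to0$.

Fix an integer $m\ge2$ and $\iota\in(0,1)$. All limits are taken as $l\to\infty$ with $m$ and $\iota$ fixed.

**The design.** The alphabet consists of disjoint blocks $j=0,1,\dots$, each containing $m$ letters $(j,i)$. Let $U_j$ be uniform on block $j$. The design gives probability $p_j/m$ to each of the measures
$$
x_{j,i}=(1-\gamma_j)U_j+\gamma_j\delta_{(j,i)},\qquad i=1,\dots,m.
$$
Within block $j$, the diagonal value of $K$ exceeds its common off-diagonal value by $G(\gamma_j)$, where
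$$
G(\gamma)=B_k\gamma^2\quad(K\text{ linear}),\qquad G(\gamma)=\int(1-e^{-sB_k\gamma^2})\,d\nu(s)\quad(K\text{ radial}).
$$
The value of $K$ between two different blocks does not depend on the members chosen. Hence the functions supported on block $j$ with zero sum form an $(m-1)$-dimensional space of eigenfunctions of $\tilde T$, with eigenvalue
$$
\lambda_j=p_jG(\gamma_j)/m.
$$

For $j\ge1$, take $\gamma_j=1$ and choose $p_j$ so that $\lambda_j=\beta(m(j+j_0))^{-b}$. Fix $j_0\ge2$ so large that
$$
\sum_{j\ge1}p_j\le\min\Big\{\iota,\ \frac{\beta(m+1)^{-b}}{8B_K}\Big\}.
$$
Keep only the finitely many blocks $j\ge1$ with $\lambda_j>\lambda$. Give block $0$ the remaining mass $p_0\ge1-\iota$, and choose $\gamma=\gamma_0$ so that $\lambda_0=(c+1)^{2/c}\lambda$. This is the point at which $\psi$ is maximal. Note that $\gamma\to0$.

**The eigenvalue condition.** Block $0$ contributes an operator of rank at most $m$ to $T$. The weighted Gram matrix of the other blocks is diagonal up to a term of rank at most one, with each $\lambda_j$ repeated $m$ times. By Weyl's inequalities, for $n\ge1$,
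$$
t_{n+m+1}\le\beta(n+mj_0)^{-b}<\beta(n+m+1)^{-b}.
$$
For $2\le n\le m+1$, restrict $T$ to the orthogonal complement of $\Psi(\mu_{x_{0,1}})$. For large $l$ this gives
$$
t_n\le\mathbb E\|\Psi(\mu_x)-\Psi(\mu_{x_{0,1}})\|^2\le2G(\gamma)+4B_K(1-p_0)<\beta(m+1)^{-b}.
$$

**The prior.** Let $(e_{j,r})_{r<m}$ be an $L^2(\pi)$-orthonormal basis of the zero-sum functions on block $j$, and let $f=\sum_{j,r}\theta_{j,r}e_{j,r}$. Put $\phi_j=\phi(\lambda_j)$ and
$$
s_j^2=\frac{(m-1)\sigma^2}l\ \ (j\ge1),\qquad s_0^2=\frac{\sigma^2L^2B_k}{lN\lambda_0},\qquad\rho_j^2=(1-\iota)\frac{s_j^2\phi_j}{1-\phi_j}.
$$
For large bags, set $s_0=0$ and $\theta_0=0$ instead, and omit the coordinates of block $0$ below.

Draw the vectors $\theta_j\in\mathbb R^{m-1}$ independently, with densities proportional to $(1-|\theta_j|^2/\rho_j^2)_+^q$, where $q=2+\sqrt m$. Then $Y=|\theta_j|^2/\rho_j^2$ has the law $\mathrm{Beta}(\frac{m-1}2,q+1)$. The Fisher information of the prior in each coordinate is therefore
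$$
\frac{4q^2}{(m-1)\rho_j^2}\,\mathbb E\frac{Y}{(1-Y)^2}=\frac{m_*}{\rho_j^2},\qquad m_*=\frac{q(m-1+2q)}{q-1}.
$$
Note that $m_*\ge m$, and $m_*/m\to1$ as $m\to\infty$.

**The source condition.** Riemann sums and (10) give
$$
\sum_{j\ge1}s_j^2\phi_j^2\sim\frac{m-1}mV_1,\qquad\sum_{j\ge1}s_j^2\phi_j(1-\phi_j)\sim\frac{m-1}m\frac{V_1}{bc}.
$$
Since $\phi_0=c/(c+1)$, we also have $s_0^2\phi_0^2=V_2$ and $s_0^2\phi_0(1-\phi_0)=V_2/c$. Using $\lambda_j^{-c}=\lambda^{-c}(1-\phi_j)^2$ and (11), every $f$ in the support of the prior satisfies
$$
\|\tilde T^{-c/2}f\|^2\le(1-\iota)\lambda^{-c}\sum_js_j^2\phi_j(1-\phi_j)\le(1-\iota+o(1))R.
$$
Adding the same four relations and using (11) again,
$$
\sum_js_j^2\phi_j\ge\Big(\frac{m-1}m-o(1)\Big)r^*(l,N).\tag{12}
$$

**The labels.** On block $j$ we have $f^2\le m\rho_j^2/p_j$. For $j\ge1$ this is $O(1/(l\lambda))$ uniformly in $j$, because $\rho_j^2\le s_j^2\lambda_j/\lambda$. For $j=0$ it is $O(\lambda^c)$. Thus $\sup|f|\to0$.

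Let $y\in\{-\sigma,\sigma\}$ have conditional mean $f(x)$. For large $l$, all the hypotheses of Lemma 2 now hold.

**The information in a bag.** The law of a bag $\mathbf u$ does not depend on $\theta$, and the label has conditional mean $\mathbb E[f\mid\mathbf u]$. The Fisher information of the whole sample about $\theta_{j,r}$ is therefore
$$
I_{j,r}=l\,\mathbb E\frac{\mathbb E[e_{j,r}\mid\mathbf u]^2}{\sigma^2-\mathbb E[f\mid\mathbf u]^2}\le(1+o(1))\frac l{\sigma^2}\,\mathbb E\big(\mathbb E[e_{j,r}\mid\mathbf u]^2\big).
$$
For $j\ge1$, the last expectation is at most $1$.

Consider block $0$ with small bags. Here $\gamma^2\sim m\lambda_0/(p_0L^2B_k)$, so $N\gamma^2\to0$. Write $a_i=\sqrt{p_0}\,e_{0,r}(x_{0,i})$, so that $\sum_ia_i=0$ and $\sum_ia_i^2=m$. Let $\Lambda_i$ be the density of $x_{0,i}^{\otimes N}$ with respect to $U_0^{\otimes N}$, and let $\mathbb E_0$ denote expectation under the latter measure. A bag reveals its block, so
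$$
\mathbb E\big(\mathbb E[e_{0,r}\mid\mathbf u]^2\big)=\mathbb E_0\frac{(m^{-1}\sum_ia_i\Lambda_i)^2}{m^{-1}\sum_i\Lambda_i}.
$$
By the arithmetic–geometric mean inequality, the denominator is everywhere at least
$$
\big[(1-\gamma)^{m-1}(1+(m-1)\gamma)\big]^{N/m}=1-O(N\gamma^2).
$$
Since $\mathbb E_0\Lambda_i\Lambda_{i'}=\big(1+\gamma^2(m1\{i=i'\}-1)\big)^N$, the numerator has expectation
$$
\frac{(1+(m-1)\gamma^2)^N-(1-\gamma^2)^N}m\sim N\gamma^2.
$$
Substituting the value of $\gamma^2$, we obtain, uniformly over all blocks and all $\theta$,
$$
I_{j,r}\le(1+o(1))\frac{m}{(1-\iota)s_j^2}.
$$

**The Bayes risk.** The sample space is finite, the likelihood is smooth and positive on its support, and the prior density is $C^1$ with compact support. The van Trees inequality [16] therefore gives, for any estimator of a coordinate,
$$
\mathbb E(\hat\theta_{j,r}-\theta_{j,r})^2\ge\frac1{\mathbb EI_{j,r}+m_*/\rho_j^2}\ge(1-o(1))\frac{(1-\iota)s_j^2\phi_j}{m_*}.
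$$
Sum over the coordinates, and use Bessel's inequality, (12) and Lemma 2. This yields
$$
\liminf\frac{\mathfrak R^*_\sigma(l,N)}{r^*(l,N)}\ge(1-\iota)\frac{(m-1)^2}{m\,m_*}.
$$
Let $m\to\infty$ and $\iota\to0$. ∎

### A.7 Proof of Part (b) of the Converse Theorem

For laws on a finite set, let $\Delta(P,Q)=\frac12\sum\frac{(P-Q)^2}{P+Q}\le1$. We use four facts.

- By Cauchy–Schwarz, $\mathrm{TV}(P,Q)^2\le\Delta(P,Q)$.
- $\Delta(P^{\otimes n},Q^{\otimes n})\le2n\Delta(P,Q)$. Indeed, $\Delta$ lies between $1-\sum\sqrt{PQ}$ and twice that quantity, which is subadditive over products.
- Two laws on $\{\pm1\}$ with means $\alpha$ and $\alpha'$ satisfy $\Delta=(\alpha-\alpha')^2/(4-(\alpha+\alpha')^2)$.
- If $P_\pm=\frac12(Q_+\otimes Q'_\pm+Q_-\otimes Q'_\mp)$, then
$$
\Delta(P_+,P_-)=\Delta(Q_+,Q_-)\,\Delta(Q'_+,Q'_-).\tag{13}
$$
This holds because $P_+\pm P_-=\frac12(Q_+\pm Q_-)\otimes(Q'_+\pm Q'_-)$.

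Rescaling $k$ changes $\beta$ and $R$ only by fixed factors, so assume $B_k=1\le\beta$. Fix the constants
$$
p_0=6^{-b},\qquad\rho^2=\min\{Rp_0/128,\ C^2/4\},\qquad A=\max\{2,\ 8/\rho^2\},\qquad\iota=1/(16A).
$$
Let $m\ge1$, $0<p\le(6m)^{-b}$ and $\gamma\in(0,1]$, all to be chosen later. Put $\lambda=p\gamma^2$ and $\theta^2=\iota\lambda^c/(mp)$. Then $mp\le p_0$ and $\theta^2\le\iota\le\rho^2/128$.

**The family.** The alphabet consists of a letter $o$ and of pairs $(j,\pm)$ for $0\le j\le m$. Let $z_{j,\alpha}$ put mass $(1\pm\alpha)/2$ on $(j,\pm)$. For $\omega\in\{\pm1\}^m$, let $f_\omega$ be the linear function of $x$ with coefficients
$$
0\ \text{at }o,\qquad\pm2\rho\ \text{at }(0,\pm),\qquad\pm2\omega_j\theta/\gamma\ \text{at }(j,\pm)\text{ for }j\ge1.
$$
The point masses at $(0,+)$ and $(0,-)$ each have probability $p_0/2$, and the point mass at $o$ has probability $1-p_0-mp$. They carry the exact labels $f_\omega(x)$.

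For each $j\ge1$, with probability $p$ we draw a uniform sign $s$ and take
$$
x=\tfrac12z_{j,s\gamma}+\tfrac12z_{0,\alpha},\qquad\text{so that}\qquad f_\omega(x)=\rho\alpha+s\omega_j\theta.
$$
We call this component *cell $j$*. The pair $(\alpha,y)$ is generated as follows.

- If $\sigma^2\ge1/N$, set $\alpha=0$, and let $y=\pm\max(\sigma,\theta)$ have mean $s\omega_j\theta$.
- If $\sigma^2<1/N$, let $y=\pm\theta$ be uniform and independent of $s$, and set $\alpha=(y-s\omega_j\theta)/\rho$. Then $y=f_\omega(x)$ exactly.

In both cases $\mathbb E[y\mid x]=f_\omega(x)$, $\operatorname{Var}(y\mid x)\le\sigma^2$ and $|y|\le C$. In the second case the hypotheses change the inputs and leave the law of the labels fixed.

**Membership in the class.** Here $\mathcal H=\mathbb R^{2m+3}$. Restricting $T$ to vectors that vanish at $o$ gives $t_3\le t_2\le2p_0<3^{-b}$. Restricting it further to vectors that also vanish at $(0,\pm)$ gives $t_4\le p/4<(2m+3)^{-b}$. Hence $t_n<\beta n^{-b}$ for all $n\ge2$.

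For a vector $u$, let $u_j$ be its part on pair $j$. We have $\mathbb E_s\langle u_j,z_{j,s\gamma}\rangle^2\ge\gamma^2\|u_j\|^2/2$. Using $(a+a')^2\ge a^2/2-a'^2$ in each cell, together with $mp\le p_0$, we get
$$
\langle u,Tu\rangle\ge\frac{p_0}4\big(u_o^2+\|u_0\|^2\big)+\frac\lambda{16}\sum_{j\ge1}\|u_j\|^2.
$$
The map $t\mapsto t^{1-c}$ is operator decreasing, so
$$
\langle f_\omega,T^{1-c}f_\omega\rangle\le\frac{32\rho^2}{p_0}+\frac{8m\theta^2}{\gamma^2}\Big(\frac{16}\lambda\Big)^{c-1}\le\frac R4+128\iota\le\frac R2.
$$
Thus Lemma 2 applies.

**Distance between neighbouring hypotheses.** Let $\omega$ and $\omega'$ differ only in coordinate $j$. Tell the learner which component generated each bag; this can only help. The laws of one labelled bag then differ only on cell $j$.

Within this cell, condition on which draws came from pair $j$. Condition also on the draws from pair $0$ if $\sigma^2\ge1/N$, and on $y$ otherwise. These variables have the same law under both hypotheses and are independent of $s$.

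The conditional laws have the form required by (13). Here $Q_\pm$ are the laws of the draws from pair $j$, so
$$
\Delta(Q_+,Q_-)\le\min\{1,2N\gamma^2\}.
$$
If $\sigma^2\ge1/N$, then $Q'_\pm$ are the laws of the label, and $\Delta(Q'_+,Q'_-)\le\theta^2/\sigma^2$. Otherwise they are the laws of at most $N$ signs with means $(y\mp\theta)/\rho$, and $\Delta(Q'_+,Q'_-)\le4N\theta^2/\rho^2$. In both cases
$$
\Delta(Q'_+,Q'_-)\le\min\{1,A\theta^2/\tau^2\}.
$$
For the whole sample we conclude that
$$
\mathrm{TV}^2\le\min\{1,2N\gamma^2\}\cdot\min\Big\{2lp,\ \frac{l\lambda^c}{8m\tau^2}\Big\}.\tag{14}
$$

**Assouad's argument.** Consider the $2m$ cell inputs with $\alpha=0$. Under every $\omega$, each has probability at least $p/4$, and the regression function there equals $s\omega_j\theta$. Under a uniform prior on $\omega$, the mean squared error at each such input is at least $\theta^2(1-\mathrm{TV})$. Whenever the right side of (14) is at most $1/4$, we therefore have
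$$
\mathfrak R^*_\sigma(l,N)\ge mp\theta^2/4=\iota\lambda^c/4.
$$

The right side of (14) is at most $1/4$ for each of the following choices.

1. Take $\gamma=1$, $m=\lceil(l/\tau^2)^{1/(bc+1)}\rceil$ and $p=(6m)^{-b}$.
2. Take $m=1$, $p=6^{-b}$ and $\gamma^2=\min\{1,(\tau^2/(lN))^{1/(c+1)}\}$.
3. Take $m=\gamma=1$ and $p=6^{-b}/(2l)$.

Since $\tau^2\le C^2+1$, these choices give, respectively,
$$
\lambda^c\gtrsim(\tau^2/l)^{\frac{bc}{bc+1}},\qquad\lambda^c\gtrsim(\tau^2/(lN))^{\frac c{c+1}},\qquad\lambda^c\gtrsim l^{-c}.
$$
The largest of the three bounds is at least one third of their sum. ∎
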